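# Optimal Rates for the Treatment Coefficient in Simultaneous Binary Response Models with a Measured Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Maurel and Zhang show that two noisy measurements of a common factor identify the treatment coefficient in a triangular binary response model, even when every regressor in the outcome equation is discrete. We ask how precisely that coefficient can be estimated when all distributions are unknown. Suppose the factor density has $r$ derivatives, the distribution function of the outcome shock has $s$ derivatives, and the characteristic functions of the measurement errors decay no faster than $|t|^{-b}$. We prove that the parametric rate is attainable if and only if $\min(r,s)\ge b$ and $r+s\ge 2b+1/2$. We find the exact minimax rate whenever $r\ge b$, and show that normal measurement errors force a logarithmic rate. The upper bounds come from a closed-form estimator that compares one individual's first measurement with another individual's second.

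## 1 Introduction

Applied work often attributes the endogeneity of a treatment to a latent factor, such as ability, and controls for it through noisy measurements, such as test scores (Carneiro, Hansen and Heckman, 2003). Identification is typically established without parametric assumptions, while estimation relies on parametric families. Whether the resulting precision could have been obtained without those families is a question about rates of convergence.

We study this question in the triangular binary model of Khan, Maurel and Zhang (2023), henceforth KMZ. Their baseline model has one idiosyncratic shock, and they propose a root-$n$ estimator for it. Their extended model has a common factor, a shock in each equation, and two continuous measurements of the factor. For that model they prove identification (their Theorem 3.1) by a sequence of deconvolutions, but give no estimator or rate. The result is most striking when the regressors are discrete, because the matching argument of Vytlacil and Yildiz (2007) is then generally unavailable. This is the case we consider.

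Our main finding is a necessary and sufficient condition for root-$n$ estimation. The factor density and the outcome link must each be at least as smooth as the measurement errors, and together they must have half a derivative to spare. No amount of smoothness in one of the two functions makes up for a shortfall in the other. With normal measurement errors, no polynomial rate is attainable over any class with finitely many derivatives. This remains true when the error distributions are known and the instrument has full support.

The positive results rest on two observations. First, each index difference is the zero of a function built from pairs of individuals, and this function involves their factors only through the difference between them. Second, if one person's first measurement is compared with another person's second, the noise in the comparison has the same law as the observable gap between one person's two measurements. A single deconvolution by an observable distribution therefore suffices.

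Section 2 states the rates and relates them to earlier work. Section 3 constructs the estimator, and Section 4 concludes. Proofs are in Appendices A to D.

Notation: we write $f^*(t)=\int e^{itw}f(w)\,dw$, $\langle t\rangle=(1+t^2)^{1/2}$ and $\|f\|_r^2=\int\langle t\rangle^{2r}|f^*(t)|^2dt$. The characteristic functions of $W$ and $\eta_l$ are $\phi_W$ and $\phi_l$. The positive constants $c$ and $C$ may change from line to line. They do not depend on the sample size, the frequency $T$ used below, or the member of the class considered.

## 2 Triangular Binary Model with a Measured Factor

### 2.1 Set-up and Main Results

We observe $n$ independent copies of $(Y_1,Y_2,Y_3,Y_4,Z,X)$, where

$$
\begin{aligned}
Y_1&=\mathbf 1\{Z'\lambda_0+\alpha_0Y_2\ge\gamma_0W+\eta_1\}, & Y_3&=W+\eta_3,\\
Y_2&=\mathbf 1\{X\ge\mu_0W+\eta_2\}, & Y_4&=\sigma_0(W+\eta_4).
\end{aligned}
$$

This is the extended model of KMZ with the factor expressed in the units of $Y_3$. The vector $Z$ collects the exogenous regressors of the outcome equation, and the selection index $X$ is treated as observed.

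Let $\theta_0=(\lambda_0',\alpha_0)'\in\mathbb R^p$, and let $F$ be the distribution function of $\eta_1$. A *cell* is a value $j=(z',d)'$ of $(Z',Y_2)'$. The sub-density of the factor in cell $j$ is

$$f_j(w)=f_W(w)\,P(Z=z,Y_2=d\mid W=w).$$

Fix $r,s\ge1$, $b>1$ and constants $A,B\ge1$. We use the following assumptions.

**D1** $W,\eta_1,\dots,\eta_4$ and $(Z,X)$ are mutually independent. The support of $Z$ is a fixed finite set contained in no affine hyperplane. The first coordinate of $\lambda_0$ is one.

**D2** $|\gamma_0|$ and $|\sigma_0|$ lie in $[1/B,B]$. The second moments of $W,\eta_3,\eta_4$ are at most $B$. Both $|\mathrm{Cov}(Y_2,W)|$ and $P(|\eta_1|\le A|\gamma_0|)$ are at least $1/B$. For every cell, $|j'\theta_0|\le A|\gamma_0|$, and $f_j\ge1/B$ on $[-8A,8A]$.

**D3** $\|f_j\|_r\le B$ for every cell, and $F$ has a density with $\|F'\|_{s-1}\le B$.

**D4** $|\phi_3(t)|$ and $|\phi_4(t)|$ are at least $B^{-1}\langle t\rangle^{-b}$ for all $t$.

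**Remark 2.1.** Assumption D2 consists of relevance, overlap and moment conditions. Assumption D4 is the usual ordinary smoothness condition, and holds with $b=2$ for Laplace errors. The two measurement errors may be asymmetric and may have different distributions.

Let $\mathcal R_n=\inf_{\hat\alpha}\sup E|\hat\alpha-\alpha_0|$. The infimum is over all estimators and the supremum over all structures satisfying the assumptions. Define

$$
\rho(r,s,b)=\min\left\{\frac12,\ \ \frac{r+s}{2\max(r,s)+2b},\ \ \frac{r+s}{r+s+2b+1/2}\right\}.
$$

In the next two theorems, $A$ and then $B$ are taken sufficiently large.

**Theorem 2.1.** *Under Assumptions D1–D4:*

1. *$\mathcal R_n=O(n^{-1/2})$ if and only if*
$$\min(r,s)\ge b\quad\text{and}\quad r+s\ge2b+\tfrac12. \tag{2.1}$$
2. *$\mathcal R_n\ge c\,n^{-\rho(r,s,b)}$ for all large $n$. If $r\ge b$, then $\mathcal R_n\asymp n^{-\rho(r,s,b)}$.*
3. *If the estimator may use the true $\sigma_0,\phi_3,\phi_4$, the lower bound still holds, and it is attained whenever $r\ge b$ or $s\le r+1$.*

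Thus ignorance of the measurement system costs nothing in rate when $r\ge b$. For $b=2$, the optimal rate is $n^{-1/2}$ at $(r,s)=(2,3)$, $n^{-8/17}$ at $(2,2)$, and $n^{-3/8}$ at $(2,1)$.

To accommodate normal errors, replace D4 by the following condition.

**D4′** $|\phi_3(t)|$ and $|\phi_4(t)|$ are at least $B^{-1}e^{-Bt^2}$ for all $t$.

**Theorem 2.2.** *Under Assumptions D1–D3 and D4′, $\mathcal R_n\ge c(\log n)^{-(r+s)/2}$ for all large $n$, even if $\eta_3$ and $\eta_4$ are known to be standard normal. If $s\le r+1$, then $\mathcal R_n\asymp(\log n)^{-(r+s)/2}$.*

The lower bounds have a simple source. Add ripples of frequency $T$ to $F$ and $f_W$, with amplitudes $T^{-s}$ and $T^{-r}$. Since the index takes finitely many values, the ripples can be made to coincide in treated cells and to miss each other in untreated cells. Their product then has a non-oscillating part of size $T^{-r-s}$, which imitates a change in $\alpha_0$. Measurement error damps the ripples but leaves this part intact.

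**Remark 2.2.** The lower bounds are local. They hold for any fixed law of $(Z,X)$, in any neighborhood of any $\theta^\circ$ such that

$$z'\lambda^\circ+\alpha^\circ\ne\tilde z'\lambda^\circ\quad\text{for all support points }z,\tilde z, \tag{2.2}$$

with $A$ and $B$ chosen accordingly. Only $\alpha_0$, $F$ and $f_W$ need be unknown. Condition (2.2) says that no treated cell can be matched with an untreated one. Appendix D shows that the bounds also survive the additional conditions that KMZ place on $W$ and $\eta_2$.

### 2.2 Connection with Prior Literature

The distinction between identification and root-$n$ estimability is central to Khan and Tamer (2010) and, for triangular binary systems, to Khan and Nekipelov (2018). There the difficulty is reliance on thin regions of the regressor support. Here it is the separation of two nuisance functions at high frequencies, and a large support for the instrument does not remove it.

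Schennach (2004), Song, Schennach and White (2015), and Dong, Otsu and Taylor (2021) give sufficient conditions for root-$n$ estimation of regression parameters or weighted average derivatives under measurement error of unknown distribution. Theorem 2.1 concerns the coefficient of a discrete regressor inside an unknown link, and its condition is also necessary.

The closest minimax results are those of Butucea (2007) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Butucea estimates an integrated squared density under noise of known distribution, and finds the rate $n^{-4r/(4r+4b+1)}$ below the threshold $r=b+1/4$. Our exponent reduces to hers when $r=s$. Robins et al. study bilinear functionals with an exactly observed covariate. In dimension one their threshold is $r+s=1/2$, so that only total smoothness matters. The separate requirement $\min(r,s)\ge b$ has no counterpart there.

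We borrow from Robins et al. the idea of perturbing two functions with common random signs. Their testing bound requires perturbations on disjoint parts of the sample space, which convolution destroys, so Appendix C proves a replacement. Logarithmic rates under normal errors are classical for densities (Carroll and Hall, 1988; Fan, 1991). Theorem 2.2 shows that the scalar $\alpha_0$ inherits them, with an exponent governed by the sum $r+s$.

## 3 Estimation by Cross-Matching the Measurements

Let $h_j(w)=F(j'\theta_0-\gamma_0w)f_j(w)$. For two cells $j$ and $k$, define

$$\Psi_{jk}(u)=\int\big[h_j(w+u)f_k(w)-f_j(w+u)h_k(w)\big]dw.$$

This compares the outcomes of individuals in the two cells whose factors differ by $u$. Let tildes denote an independent second individual, and put

$$\Delta_{jk}=\mathbf 1\{(Z,Y_2)=j\}\,\mathbf 1\{(\tilde Z,\tilde Y_2)=k\}\,(Y_1-\tilde Y_1).$$

**Theorem 3.1.** *Suppose D1–D3 hold and $\phi_3,\phi_4$ have no zeros. Then $\sigma_0=\mathrm{Cov}(Y_2,Y_4)/\mathrm{Cov}(Y_2,Y_3)$, and*

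$$
\Psi_{jk}^*(t)=\frac{E\big[\Delta_{jk}\,e^{it(Y_3-\tilde Y_4/\sigma_0)}\big]}{E\big[e^{it(Y_3-Y_4/\sigma_0)}\big]},
\qquad
\frac{(j-k)'\theta_0}{|\gamma_0|}=\frac12\int_{-2A}^{2A}\operatorname{sgn}\Psi_{jk}(u)\,du. \tag{3.1}
$$

These formulas identify $\theta_0$ without the full-support and non-normality conditions in Assumptions B1 and B2 of KMZ. Delaigle, Hall and Meister (2008) also deconvolve using within-person differences, for identically distributed symmetric errors. Cross-matching needs neither restriction.

To construct the estimator, take four disjoint subsamples of size $\lfloor n/4\rfloor$.

1. On the first, compute the ratio $\hat\sigma$ of sample covariances. Set it to one if either covariance is zero.
2. Using $\hat\sigma$, estimate the numerator in (3.1) by its average $\hat N(t)$ over all pairs whose first member is in the second subsample and whose second member is in the third.
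3. Using $\hat\sigma$, estimate the denominator by its average $\hat D(t)$ over the fourth subsample. Following Neumann (1997), put $\hat\iota=\mathbf 1\{|\hat D|\ge n^{-1/2}\}/\hat D$.
4. Let $K:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put
$$\hat\Psi_{jk}(u)=\frac1{2\pi}\operatorname{Re}\int K(t/T)\,e^{-itu}\hat N(t)\hat\iota(t)\,dt.$$
5. Fix cells $j_0,\dots,j_p$ such that the vectors $j_l-j_0$ form a basis of $\mathbb R^p$. Solve
$$(j_l-j_0)'\hat\vartheta=\frac12\int_{-2A}^{2A}\operatorname{sgn}\hat\Psi_{j_lj_0}(u)\,du,\qquad l=1,\dots,p,$$
and set $\hat\theta=\hat\vartheta/\max(\hat\vartheta_1,1/B)$.

Integrating a sign to locate a root is the rearrangement device of Chernozhukov, Fernández-Val and Galichon (2010). It lets us work with pointwise error bounds only.

**Theorem 3.2.** *Let $m=\min(r,s)$ and $\bar s=\min(s,r+1)$. Under D1–D4, for all sufficiently large $n$ and $T$,*

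$$
E\|\hat\theta-\theta_0\|\le C\Big(T^{-r-\bar s}+n^{-1/2}\,T^{\max(b-m,0)}+n^{-1}T^{2b+1/2}+n^{-(r+m)/(4b)}\Big). \tag{3.2}
$$

*The last term can be dropped if the true $\sigma_0$ and the true denominator are used. Under D4′ in place of D4, the bound is $C(T^{-r-\bar s}+n^{-1/2}e^{CT^2})$.*

**Remark 3.1.** The choice $T=n^{1/(4b+1)}$ gives the parametric rate throughout the region (2.1). One estimator, which does not depend on $r$ or $s$, therefore attains that rate whenever any estimator does.

## 4 Conclusion

Measurements of a common factor identify the treatment coefficient under weak conditions, but their statistical value ranges from a parametric rate to a logarithmic one. With discrete regressors, condition (2.1) marks exactly where the parametric rate is available.

Two questions remain open. When $r<b$, we show that the parametric rate is impossible and a slower polynomial rate is attainable, but our upper and lower exponents do not always agree. Under normal errors, the exact power of the logarithm is undetermined when $s>r+1$.

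## A Proof of Theorem 3.1

Independence gives $\mathrm{Cov}(Y_2,Y_3)=\mathrm{Cov}(Y_2,W)\ne0$ and $\mathrm{Cov}(Y_2,Y_4)=\sigma_0\mathrm{Cov}(Y_2,W)$. Next,

$$E\big[\Delta_{jk}e^{it(W-\tilde W)}\big]=h_j^*(t)\overline{f_k^*(t)}-f_j^*(t)\overline{h_k^*(t)}=\Psi_{jk}^*(t).$$

The numerator in (3.1) is this expression times $\phi_3(t)\phi_4(-t)$. The denominator is $\phi_3(t)\phi_4(-t)$.

Put $u_0=(j-k)'\theta_0/\gamma_0\in[-2A,2A]$ and $H(w)=F(k'\theta_0-\gamma_0w)$. Then

$$\Psi_{jk}(u)=\int\big[H(w+u-u_0)-H(w)\big]f_j(w+u)f_k(w)\,dw. \tag{A.1}$$

The bracket is zero or has the sign of $\gamma_0(u_0-u)$. Its absolute value is the probability that $S=(k'\theta_0-\eta_1)/\gamma_0$ lies between $w$ and $w+u-u_0$.

By D2, $|S|\le2A$ with probability at least $1/B$. For such $S$ and $|u|\le2A$, the relevant $w$ form an interval of length $|u-u_0|$ on which $|w|$ and $|w+u|$ are at most $8A$. Hence

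$$|\Psi_{jk}(u)|\ge B^{-3}|u-u_0|,\qquad |u|\le2A. \tag{A.2}$$

Therefore $\operatorname{sgn}\Psi_{jk}(u)=\operatorname{sgn}(\gamma_0(u_0-u))$ on this interval. Integration gives the second formula in (3.1). ∎

## B Proof of Theorem 3.2

Fix a pair of cells and write $\Psi=\Psi_{jk}$ and $K_T=K(\cdot/T)$. We keep $u_0$ and $H$ from Appendix A.

**Step 1: norm bounds.** Since $r\ge1$, the quantities $\sup f_j$ and $\int|f_j^*|$ are bounded. Since $0\le h_j\le f_j$ and $EW^2\le B$, Plancherel's identity bounds the derivatives of $f_j^*$ and $h_j^*$ in $L^2$.

By D2 and D3, $\|H'\|_{s-1}\le C$. Let $H_0$ be the convolution of $H$ with the standard normal density. It is bounded, as are its derivatives of every order. Also $\|H-H_0\|_s\le C$, because

$$|(H-H_0)^*(t)|=|(H')^*(t)|\,(1-e^{-t^2/2})/|t|.$$

Multiplication by $H_0$ is bounded on every Sobolev space, and the space of order $m>1/2$ is an algebra. Hence $\|h_k\|_m\le C$, and likewise for every cell.

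For $\kappa\in[1/2,3/2]$, define

$$\Psi_\kappa^*(t)=h_j^*(t)\overline{f_k^*(\kappa t)}-f_j^*(t)\overline{h_k^*(\kappa t)}.$$

The Cauchy–Schwarz inequality gives

$$\int\langle t\rangle^{r+m}|\Psi_\kappa^*(t)|\,dt\le C. \tag{B.1}$$

**Step 2: decomposition.** Let $\kappa=\sigma_0/\hat\sigma$ and $e=\kappa-1$. The two sample covariances have mean squared error at most $C/n$, and their limits are bounded away from zero. Thus $P(|e|>x)\le C/(nx^2)$ for $0<x\le1$.

Let $\mathcal E=\{|e|\le1/(4BT)\}$. Then

$$P(\mathcal E^c)\le CT^2/n,\qquad E\big[|e|\mathbf 1_{\mathcal E}\big]\le Cn^{-1/2}. \tag{B.2}$$

Until Step 5, condition on the first subsample and suppose that $\mathcal E$ occurs. For $|t|\le2T$ we then have $|\phi_W(-et)-1|\le B|et|\le1/2$. The conditional means of $\hat N$ and $\hat D$ are

$$N(t)=\Psi_\kappa^*(t)\phi_3(t)\phi_4(-\kappa t),\qquad D(t)=\phi_W(-et)\phi_3(t)\phi_4(-\kappa t).$$

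Write $2\pi(\hat\Psi-\Psi)=\operatorname{Re}(-R_1+R_2+R_3+R_4)$, where

$$
\begin{aligned}
R_1(u)&=\int(1-K_T)\,e^{-itu}\,\Psi^*dt, & R_2(u)&=\int K_T\,e^{-itu}\,(N/D-\Psi^*)\,dt,\\
R_3(u)&=\int K_T\,e^{-itu}\,(N/D)(D\hat\iota-1)\,dt, & R_4(u)&=\int K_T\,e^{-itu}\,(\hat N-N)\,\hat\iota\,dt.
\end{aligned}
$$

**Step 3: truncation.** By (B.1), $|R_1'(u)|\le CT^{1-r-m}\le C/T$. We next bound $R_1(u_0)$. Fourier inversion of $f_j$ and $f_k$ in (A.1) gives

$$
\Psi(u_0+v)=\frac1{4\pi^2}\iint\frac{e^{-itv}-e^{-it'v}}{-i(t-t')}\,(H')^*(t-t')\,e^{-it'u_0}f_j^*(t')\overline{f_k^*(t)}\,dt\,dt'.
$$

Since $\Psi(u_0)=0$, we have $R_1(u_0)=-\int K_T^*(v)\Psi(u_0+v)\,dv$. The fraction above is at most $|v|$ in modulus, so Fubini's theorem applies and yields

$$
|R_1(u_0)|\le C\iint\frac{|K_T(t)-K_T(t')|}{|t-t'|}\,|(H')^*(t-t')|\,|f_j^*(t')|\,|f_k^*(t)|\,dt\,dt'.
$$

The integrand vanishes unless $\max(|t|,|t'|)\ge T$. We split the remaining region in two.

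On $|t-t'|>T/2$, use Young's inequality. The function $(H')^*(x)/x$ has $L^2$ norm at most $CT^{-s}$ on $|x|>T/2$. One of the two density transforms is evaluated beyond $T$, where its $L^2$ norm is at most $CT^{-r}$. The other is bounded in $L^1$. The contribution is at most $CT^{-r-s}$.

On $|t-t'|\le T/2$, both frequencies are at least $T/2$ in modulus, and the difference quotient is at most $C/T$. By Cauchy–Schwarz, $\int_{|x|\le T}|(H')^*|\le C(1+T^{2-s})$. The contribution is at most $CT^{-2r-1}(1+T^{2-s})$.

Since $r\ge1$, the two bounds give $|R_1(u_0)|\le CT^{-r-\bar s}$.

**Step 4: estimation errors.** For $R_2$, note that on $|t|\le2T$,

$$|N/D-\Psi^*|\le C|et|\,|\Psi_\kappa^*|+|\Psi_\kappa^*-\Psi^*|.$$

The first term integrates to at most $C|e|$ by (B.1). For the second, write $f_k^*(\kappa t)-f_k^*(t)=t\int_1^\kappa(f_k^*)'(xt)\,dx$, and similarly for $h_k^*$. Step 1 and Cauchy–Schwarz again give $C|e|$. Hence $|R_2|\le C|e|$.

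For $R_3$, let $\varepsilon=\hat D-D$, so that $E|\varepsilon|^4\le Cn^{-2}$. We always have $|D\hat\iota-1|\le1+\sqrt n|\varepsilon|$. If $|D|\ge2n^{-1/2}$, separating the cases $|\varepsilon|\le|D|/2$ and $|\varepsilon|>|D|/2$ also gives

$$|D\hat\iota-1|\le2(1+\sqrt n|\varepsilon|)\,|\varepsilon|/|D|.$$

Consequently,

$$E|D\hat\iota-1|^2\le C\min\{1,\,n^{-1}|D|^{-2}\},\qquad E|\hat\iota|^2\le C|D|^{-2}. \tag{B.3}$$

Minkowski's inequality, D4 and (B.1) now give

$$
(E|R_3|^2)^{1/2}\le C\sup_t\,\langle t\rangle^{-r-m}\min\{1,\,n^{-1/2}\langle t\rangle^{2b}\}\le C\big(n^{-1/2}+n^{-(r+m)/(4b)}\big).
$$

For $R_4$, observe that $\hat N$ is a difference of two products $\hat P\hat Q$. Here $\hat P$ averages an indicator times $e^{itY_3}$ over the second subsample, and $\hat Q$ averages an indicator times $e^{-itY_4/\hat\sigma}$ over the third. With $P$ and $Q$ denoting their means,

$$\hat P\hat Q-PQ=(\hat P-P)Q+P(\hat Q-Q)+(\hat P-P)(\hat Q-Q).$$

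Both $Y_3$ and $Y_4/\hat\sigma$ have bounded densities, because $f_W=\sum_jf_j$ is bounded. For any bounded, compactly supported random function $\varphi$ independent of the second subsample, Plancherel's identity therefore gives

$$E\Big|\int\varphi\,(\hat P-P)\Big|^2\le\frac Cn\,E\int|\varphi|^2.$$

The analogous bound holds for $\hat Q$.

The ratio $|Q/D|$ is at most $C\langle t\rangle^b$ times $|f_k^*(\kappa t)|$ or $|h_k^*(\kappa t)|$. The ratio $|P/D|$ is at most $C\langle t\rangle^b$ times $|f_j^*(t)|$ or $|h_j^*(t)|$. By (B.3), each linear term thus contributes a second moment of at most $Cn^{-1}T^{2\max(b-m,0)}$. For the last term, take $\varphi=K_Te^{-itu}\hat\iota\,(\hat Q-Q)$. Its second moment is at most

$$Cn^{-2}\int_{|t|\le2T}|D|^{-2}dt\le Cn^{-2}T^{4b+1}.$$

**Step 5: signs.** Let $\epsilon_n$ be the sum of the four terms in (3.2). We have shown that

$$|\hat\Psi(u)-\Psi(u)|\le CT^{-1}|u-u_0|+\Xi(u),\qquad E\,\Xi(u)^2\le C(\epsilon_n+|e|)^2.$$

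For large $T$, (A.2) shows that a wrong sign at $u\ne u_0$ requires $\Xi(u)\ge B^{-3}|u-u_0|/2$. By Chebyshev's inequality,

$$
E\int_{-2A}^{2A}\big|\operatorname{sgn}\hat\Psi-\operatorname{sgn}\Psi\big|\,du\le2\int\min\Big\{1,\frac{C(\epsilon_n+|e|)^2}{(u-u_0)^2}\Big\}du\le C(\epsilon_n+|e|).
$$

Remove the conditioning using (B.2) and $T^2\le T^{2b+1/2}$. This gives $E\big\|\hat\vartheta-\theta_0/|\gamma_0|\big\|\le C\epsilon_n$. The vector $\hat\vartheta$ is bounded. The final normalization is Lipschitz on bounded sets and maps $\theta_0/|\gamma_0|$ to $\theta_0$. This proves (3.2).

If the true loading and denominator are used, then $R_2=R_3=0$. Under D4′, we have $|D|^{-1}\le Ce^{CT^2}$ on $|t|\le2T$, and Step 4 bounds the root mean squares of $R_3$ and $R_4$ by $Cn^{-1/2}e^{CT^2}$. The other steps are unchanged. ∎

## C Proof of Theorem 2.1

### C.1 Upper bounds

Let $\bar\rho=\rho(r,\bar s,b)$ and $T=n^{\bar\rho/(r+\bar s)}$. Since $r+\bar s-m=\max(r,\bar s)$, the first three terms in (3.2) are at most $n^{-\bar\rho}$.

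If $r\ge b$, the same is true of the fourth term. Its exponent is at least $1/2$ when $s\ge r$, and at least $(r+s)/(2r+2b)$ when $s<r$.

Finally, $\bar\rho=\rho(r,s,b)$ if $s\le r+1$. If $s>r+1$ and $r\ge b$, both equal $1/2$. This proves the upper bounds in parts 2 and 3. Since $\rho(r,s,b)=1/2$ exactly when (2.1) holds, it remains only to prove the lower bound.

### C.2 The alternatives

Fix a law for $(Z,X)$ and a point $\theta^\circ$ satisfying (2.2). Put $c_j=j'\theta^\circ$, take $A>\max_j|c_j|$, and set $\gamma_0=-1$ and $\mu_0=\sigma_0=1$.

Let $g_0(y)=(\sin y/y)^4$. Let $g$ be the probability density proportional to $2g_0(y)+g_0(y-\pi/2)+g_0(y+\pi/2)$, and $G$ its distribution function. Then

$$g\asymp\langle y\rangle^{-4},\qquad|g^{(l)}|\le C_l\,g,\qquad g\le C\min(G,1-G). \tag{C.1}$$

The transform $g^*$ is proportional to $g_0^*(t)(1+\cos(\pi t/2))$. It is nonnegative, positive on $[-1,1]$, and zero outside $[-4,4]$.

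Give $\eta_2$ the density $g$. Give $\eta_3$ and $\eta_4$ the density

$$q=(1-2^{-b})\sum_{\nu\ge0}2^{-\nu b}g_{[\nu]},\qquad g_{[\nu]}(y)=2^\nu g(2^\nu y).$$

Keeping only the first $\nu$ with $2^\nu\ge|t|$ shows that $q^*(t)\ge c\langle t\rangle^{-b}$. These choices are common to all alternatives, so the bound also applies when they are known.

First take $F=G$ and $f_W=g$. By (C.1), changing $\alpha_0$ by $x$ multiplies the observed density by $1+O(|x|)$, uniformly. The two-point bound with $x=cn^{-1/2}$ gives $\mathcal R_n\ge cn^{-1/2}$. It remains to prove

$$\mathcal R_n\ge c\,n^{-(r+s)/\Gamma},\qquad\Gamma=\max\{2\max(r,s)+2b,\ r+s+2b+\tfrac12\}. \tag{C.2}$$

There is $\varsigma\in(0,1)$ such that, for all large $T_0$, the interval $[T_0,2T_0]$ contains a $T$ with

$$\operatorname{dist}\big(T(c-c'),\mathbb Z\big)\ge\varsigma\quad\text{for all distinct index values }c,c'. \tag{C.3}$$

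Indeed, each of the finitely many pairs excludes a fraction at most $3\varsigma$ of that interval. We always choose $T$ to satisfy (C.3).

Fix an integer $L>b$ and a smooth $\chi$ with compact support in $(0,\varsigma)$, such that $\psi=\chi^{(L)}$ satisfies $\int\psi^2=1$. For signs $\varepsilon_k\in\{-1,1\}$, $k\in\mathbb Z$, put

$$\xi(u)=\sum_k\varepsilon_k\psi(Tu-k),\qquad\zeta(w)=\sum_c\xi(c+w).$$

The second sum runs over the distinct index values of treated cells. By (C.3), the translates of $\xi$ by distinct index values have disjoint supports. Together with (2.2), this gives, for each cell $j=(z',d)'$,

$$\xi(c_j+w)\,\zeta(w)=d\,\xi(c_j+w)^2. \tag{C.4}$$

The function $\xi^2$ does not depend on the signs, has period $1/T$, and has mean one.

For a small constant $c_0$, define

$$\tau_1=c_0T^{-s},\qquad\tau_2=c_0T^{-r},\qquad\delta=\tau_1\tau_2,\qquad a(u)=\frac{G(u+\delta)-G(u)}{\delta},$$

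and set

$$F_\varepsilon=G+\tau_1a\,\xi,\qquad f_\varepsilon=g\,(1+\tau_2\zeta).$$

We have $|a^{(l)}|\le C_lg$. Since $s\ge1$, a small $c_0$ ensures $F_\varepsilon'\ge g/2$, so $F_\varepsilon$ is a distribution function. The function $f_\varepsilon$ is positive, with integral $1+O(\tau_2)$. As a factor density it is understood to be normalized.

For integers $l\ge0$, the norms $\|a\xi\|_l$ and $\|g\zeta\|_l$ are at most $C_lT^l$. Hölder's inequality extends this to real $l\ge0$. The cell probabilities given $W=w$ are positive and have bounded derivatives of every order, so D3 holds for large $B$. The covariance of $Y_2$ and $W$ is strictly negative under $g$ and changes by $O(\tau_2)$. The rest of D2 is immediate.

We compare two families of values for $(\alpha_0,F,f_W)$, each indexed by the signs:

$$
\mathsf H_1:\ (\alpha^\circ,F_\varepsilon,f_\varepsilon),\qquad
\mathsf H_0:\ \begin{cases}(\alpha^\circ+\delta,\ G,\ f_\varepsilon)&\text{if }r\le s,\\(\alpha^\circ+\delta,\ F_\varepsilon,\ g)&\text{if }r>s.\end{cases}
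$$

Using the unnormalized factor density, let $M_{j,1}(w)=F(j'\theta_0+w)f_W(w)$ and $M_{j,0}=f_W-M_{j,1}$. Let $\bar M$ be the same array for $(\alpha^\circ+\delta,G,g)$. A subscript $j$ on $G$, $a$ or $\xi$ means evaluation at $c_j+w$. By (C.4), under $\mathsf H_1$,

$$M_{j,1}=\bar M_{j,1}+d\delta\,g\,a_j(\xi_j^2-1)+\tau_1g\,a_j\xi_j+\tau_2g\,G_j\zeta. \tag{C.5}$$

Under $\mathsf H_0$,

$$
M_{j,1}=\bar M_{j,1}+
\begin{cases}
\tau_2\,g\,(G_j+d\delta a_j)\,\zeta&\text{if }r\le s,\\[2pt]
\tau_1g\,a_j\xi_j+\tau_1g\displaystyle\int_0^{d\delta}(a\xi)'(c_j+v+w)\,dv&\text{if }r>s.
\end{cases}
$$

The formulas for $M_{j,0}$ follow on replacing $G$ by $1-G$ and $a$ by $-a$. We can therefore write

$$
\mathsf H_0:\ M=\bar M+\sum_k\varepsilon_kU_k,\qquad
\mathsf H_1:\ M=\bar M+V_\star+\sum_k\varepsilon_k(U_k+V_k),
$$

where $V_\star$ has entries $\pm d\delta\,g\,a_j(\xi_j^2-1)$.

Let $\tau_+=\max(\tau_1,\tau_2)$ and $\tau_-=\min(\tau_1,\tau_2)$. The $(j,y)$ entries of $U_k/\tau_+$ and $V_k/\tau_-$ are sums of boundedly many terms of the form

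$$e(w)\,\tilde\chi^{(L)}\big(T(w+c)-k\big),\qquad\tilde\chi\in\{\chi,\chi'\},\qquad|e^{(l)}|\le C_l\,\bar M_{j,y}, \tag{C.6}$$

or averages of such terms over $v$. The envelope $e$ and the shift $c$ do not depend on $k$. The envelope bounds follow from (C.1). For the integral term we also use $\tau_1\delta T\le\tau_2$.

### C.3 Damping by the measurement errors

**Lemma C.1.** *Let $0<\omega\le C$ satisfy $|\omega'|\le C\omega$. Suppose that $|e^{(l)}|\le C\omega$ and $\sum_k|\chi_k^{(l)}|\le C$ for $0\le l\le L$. Put*

$$I_k(y_3,y_4)=\int e(w)\,\chi_k^{(L)}(Tw)\,q(y_3-w)\,q(y_4-w)\,dw.$$

*Then*

$$\sum_k|I_k(y_3,y_4)|\le CT^{-b}\int\omega(w)\,q(y_3-w)\,q(y_4-w)\,dw.$$

*If $\chi_k$ is supported in an interval of length one, then also $\iint|I_k|\le CT^{-b-1}$.*

*Proof.* Expand both copies of $q$. By symmetry, consider indices $\nu\ge\nu'$, and put

$$\Omega(w)=\omega(w)\,g_{[\nu]}(y_3-w)\,g_{[\nu']}(y_4-w).$$

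Bound the corresponding integral either directly or after $L$ integrations by parts. By (C.1), it is at most

$$C\min\{1,(2^\nu/T)^L\}\int\Omega(w)\,\big(|\chi_k|+|\chi_k^{(L)}|\big)(Tw)\,dw. \tag{C.7}$$

Since $L>b$,

$$\sum_\nu2^{-\nu b}\min\{1,(2^\nu/T)^L\}\le CT^{-b}. \tag{C.8}$$

Integrating (C.7) over $(y_3,y_4)$ and summing over $\nu,\nu'$ gives the second claim.

For the first claim, sum (C.7) over $k$, which leaves $\int\Omega$. We have $g_{[\nu']}\le C2^{\nu'}g$ everywhere, and $g_{[\nu]}(y)\le Cg(y)$ for $|y|>1$. On $|y_3-w|\le1$, the function $\omega(w)g(y_4-w)$ varies by a bounded factor, and $\int_{-1}^1g_{[\nu]}\le C\int_{-1}^1g$. Since $g\le Cq$, it follows that

$$\int\Omega\le C2^{\nu'}\int\omega(w)\,q(y_3-w)\,q(y_4-w)\,dw.$$

Now use (C.8) and $\sum_{\nu'}2^{-\nu'(b-1)}<\infty$. ∎

Let $\pi_1(x,w)=G(x-w)$ and $\pi_0=1-\pi_1$. Given $(Z,X)=(z,x)$, an array $M$ generates the unnormalized density

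$$\int M_{j,y}(w)\,\pi_d(x,w)\,q(y_3-w)\,q(y_4-w)\,dw$$

for $(Y_1,Y_2,Y_3,Y_4)=(y,d,y_3,y_4)$. Let $\bar p,u_k,v_k,v_\star$ be the images of $\bar M,U_k,V_k,V_\star$ under this linear map. Integrals of these functions include the law of $(Z,X)$, so $\int\bar p=1$.

Apply Lemma C.1 to the terms (C.6), multiplied by $\pi_d$, with $\omega=\bar M_{j,y}\,\pi_d(x,\cdot)$. By (C.1), its hypotheses hold uniformly in $x$. The lemma also applies to $V_\star$, because a smooth periodic function with mean zero is the $L$th derivative of a smooth periodic function. With $\kappa_\pm=C_1\tau_\pm T^{-b}$ and $C_1$ large, we obtain

$$
\sum_k|u_k|\le\frac{\kappa_+}4\,\bar p,\qquad\sum_k|v_k|\le\frac{\kappa_-}4\,\bar p,\qquad|v_\star|\le C\delta T^{-b}\,\bar p, \tag{C.9}
$$

and

$$\int|u_k|\le\kappa_+/T,\qquad\int|v_k|\le\kappa_-/T. \tag{C.10}$$

### C.4 The testing bound

Draw the signs independently and uniformly. Replace the sample by a Poisson process whose intensity is $N=2n$ times the unnormalized observed density. With probability tending to one, uniformly in the signs, it has at least $n$ points. Given the signs and the count, these points are independent draws from the normalized model. Any estimator can therefore be applied to $n$ of them, chosen at random.

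Given the signs, represent this process as a superposition of independent processes. Their intensities are $N$ times the following functions.

| Component | Under $\mathsf H_0$ | Under $\mathsf H_1$ |
|---|---|---|
| $\star$ | $p_\star$ | $p_\star+v_\star$ |
| $(k,1)$ | $\lvert u_k\rvert/\kappa_++\varepsilon_ku_k$ | $\lvert u_k\rvert/\kappa_++\varepsilon_ku_k$ |
| $(k,2)$ | $\lvert v_k\rvert/\kappa_-$ | $\lvert v_k\rvert/\kappa_-+\varepsilon_kv_k$ |

Here $p_\star=\bar p-\sum_k|u_k|/\kappa_+-\sum_k|v_k|/\kappa_-$, which is at least $\bar p/2$ by (C.9). All entries are nonnegative for large $T$.

Revealing the component of each point can only make testing easier. Each sign enters only its own block $\{(k,1),(k,2)\}$. The blocks and component $\star$ therefore remain independent after averaging over the signs. It follows that the second moment $J$ of the overall likelihood ratio, under $\mathsf H_0$, is the product of their second moments.

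We use two standard Poisson identities. Relative to an intensity $\ell$, the likelihood ratios for $\ell+\ell_1$ and $\ell+\ell_2$ have product moment $\exp\int\ell_1\ell_2/\ell$. The Hellinger affinity between processes with intensities $\ell_1$ and $\ell_2$ is $\exp\{-\frac12\int(\sqrt{\ell_1}-\sqrt{\ell_2})^2\}$.

By the first identity, component $\star$ contributes at most $\exp(CN\delta^2T^{-2b})$ to $J$.

For block $k$, let $\bar\varepsilon_k$ be the posterior mean of $\varepsilon_k$ given component $(k,1)$. Let $\mathcal L_\pm$ be the likelihood ratios of component $(k,2)$ for the two values of the sign. The likelihood ratio of the block is

$$\tfrac12(1+\bar\varepsilon_k)\,\mathcal L_++\tfrac12(1-\bar\varepsilon_k)\,\mathcal L_-.$$

Under $\mathsf H_0$ the two components are independent. The second moment is therefore

$$\cosh\beta_k+E[\bar\varepsilon_k^{\,2}]\sinh\beta_k,\qquad\beta_k=N\kappa_-\int|v_k|. \tag{C.11}$$

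Let $P_\pm$ be the densities of the two conditional laws of component $(k,1)$. The affinity formula and (C.10) give

$$
E[\bar\varepsilon_k^{\,2}]=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le2N\kappa_+\int|u_k|\le\frac{2N\kappa_+^2}T.
$$

We also have $E[\bar\varepsilon_k^{\,2}]\le1$, $\beta_k\le N\kappa_-^2/T$ and $\sum_k\beta_k\le N\kappa_-^2$. Put

$$\Lambda=N\kappa_-^2\,\min\{1,\ N\kappa_+^2/T\}.$$

If $\Lambda\le1$, then $\beta_k\le\min\{1,N\kappa_+^2/T\}$ for every $k$. Using $\cosh x\le1+x^2$ and $\sinh x\le2x$ on $[0,1]$ in (C.11), we get

$$\log J\le CN\delta^2T^{-2b}+5\Lambda.$$

Moreover,

$$\Lambda\le C\min\big\{nT^{-2\max(r,s)-2b},\ \ n^2T^{-2(r+s)-4b-1}\big\}.$$

Choose $T\in[T_0,2T_0]$ with $T_0=C_2n^{1/\Gamma}$. For large $C_2$ we have $\Lambda\le1/10$. Also $N\delta^2T^{-2b}\to0$, since $2(r+s)+2b>\Gamma$. Hence $J\le2$ for large $n$, and the total variation distance between the two mixtures is at most $\frac12\sqrt{J-1}\le\frac12$.

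The two families have values of $\alpha_0$ that differ by $\delta$. Every estimator therefore errs by at least $\delta/2$, with probability at least $1/4-o(1)$, at some member of one of them. Since $\delta\asymp n^{-(r+s)/\Gamma}$, this proves (C.2). ∎

## D Proof of Theorem 2.2

For the upper bound, apply Theorem 3.2 with $T=c\sqrt{\log n}$ and $c$ small.

For the lower bound, use the construction of Section C.2 with standard normal $\eta_3,\eta_4$ and all signs equal to one. Compare $\mathsf H_1$ with $(\alpha^\circ+\delta,G,g)$. The functions $\xi$, $\zeta$ and $\xi^2-1$ are now smooth, have period $1/T$, and have mean zero. Their frequencies are thus at least $2\pi T$ in modulus. In particular, $\int f_\varepsilon=1$ for large $T$.

By (C.5), each difference $(M_{j,y}-\bar M_{j,y})\,\pi_d(x,\cdot)$ is a sum of such periodic functions multiplied by integrable envelopes. Each envelope is a product of three functions with spectrum in $[-4,4]$. The difference therefore has bounded $L^1$ norm, and for large $T$ its Fourier transform vanishes on $[-2T,2T]$.

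The variable $Y_3-Y_4$ has a fixed law and is independent of $(Y_1,Y_2,Z,X,Y_3+Y_4)$, so it can be discarded. The noise in $(Y_3+Y_4)/2$ has characteristic function $e^{-t^2/4}$. On the differences above, convolution with its density agrees with convolution with the function whose transform is $(1-K(t/T))e^{-t^2/4}$. That function has $L^1$ norm at most $Ce^{-T^2/8}$, by the inequality

$$\|f\|_{L^1}\le C\big(\|f^*\|_{L^2}+\|(f^*)'\|_{L^2}\big).$$

The two sample distributions are consequently within total variation distance $Cne^{-T^2/8}$. Choose $T$ between $3\sqrt{\log n}$ and $6\sqrt{\log n}$, subject to (C.3). The distance then tends to zero, while the values of $\alpha_0$ differ by $\delta\asymp(\log n)^{-(r+s)/2}$. ∎

Finally, we verify the last statement of Remark 2.2. KMZ require $\phi_2$ to have no zeros and $\phi_W$ to be nonzero on a dense set. In every alternative above, mix the law of $\eta_2$ with a standard normal law of weight $n^{-2}$. Also multiply the factor density by $e^{-w^2/n^2}$ and renormalize. Then $\phi_2>0$, $\phi_W$ is entire, and $W$ is not normal. Our assumptions continue to hold for large $B$. Each sample distribution changes by $O(1/n)$ in total variation, so both lower bounds are unaffected.

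## References

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Annals of Statistics* 35.

Carneiro, P., K. Hansen and J. Heckman (2003). Estimating distributions of treatment effects with an application to the returns to schooling and measurement of the effects of uncertainty on college choice. *International Economic Review* 44.

Carroll, R. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010). Quantile and probability curves without crossing. *Econometrica* 78.

Delaigle, A., P. Hall and A. Meister (2008). On deconvolution with repeated measurements. *Annals of Statistics* 36.

Dong, H., T. Otsu and L. Taylor (2021). Average derivative estimation under measurement error. *Econometric Theory* 37.

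Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

Khan, S., A. Maurel and Y. Zhang (2023). Informational content of factor structures in simultaneous binary response models. *Advances in Econometrics* 45B, 385–410. arXiv:1910.01318.

Khan, S. and D. Nekipelov (2018). Information structure and statistical information in discrete response models. *Quantitative Economics* 9.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Neumann, M. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics* 7.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Schennach, S. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72.

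Song, S., S. Schennach and H. White (2015). Estimating nonseparable models with mismeasured endogenous variables. *Quantitative Economics* 6.

Vytlacil, E. and N. Yildiz (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75.
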